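# Fractional Diffusion Bridges Through Many Snapshots: A Factorial Barrier for Markovian Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional diffusion bridge models use fractional noise as the reference of a Schrödinger bridge and are trained by Iterative Markovian Fitting (IMF). With two marginals, the Hurst index affects the optimal coupling only through one variance. Memory enters the coupling once three or more snapshots are prescribed, and we ask whether IMF can still learn it. Let $J$ be the number of snapshots after the initial one. For the Markov approximation of fractional Brownian motion (fBM) by $K$ Ornstein–Uhlenbeck processes, we prove that IMF converges for all marginals of finite entropy and variance if and only if $J\le K$. For fBM itself, with any Hurst index $H\ne1/2$, IMF converges for every $J$. On a uniform grid, however, its worst-case iteration count for well-conditioned Gaussian snapshots is $(J!)^2e^{O(J)}$, whereas it is polynomial for $H=1/2$. The lower bound follows from a speed limit that holds for non-Gaussian marginals and for every adapted Markov lift. Finally, we replace the adapted state by a Gaussian latent variable. This restores convergence for all $J$ and $K$, and gives a polynomial iteration count for fBM with Gaussian snapshots.

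## 1 Introduction

Many dynamical systems are observed only through unpaired snapshots of a population. The Schrödinger bridge reconstructs trajectories from such data by selecting the process closest to a reference process. A standard solver is Iterative Markovian Fitting (IMF) [2, 3] or its online variant $\alpha$-IMF [4]. It alternates between mixing reference bridges and regressing their drift on a Markov state.

To model memory, Nobis et al. [1] introduced Fractional Diffusion Bridge Models (FDBM). Their reference is a Markov approximation of fractional Brownian motion (MA-fBM). They propose a version of $\alpha$-IMF for two marginals and leave its convergence open. With two marginals, though, the optimal coupling is a Brownian one with a rescaled noise level. Related reductions are known for fractional score-based models [5, 6]. To see memory in the coupling, one must prescribe more snapshots.

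This raises a question: *can Markovian fitting learn a fractional bridge once the memory matters?* The obstacle is that a Markov state must forecast all future snapshots. Under fractional noise, these forecasts reveal the starting point almost exactly, and IMF can barely change a coupling that its state remembers. Our contributions are:

- We construct IMF through $J+1$ snapshots for fractional references. For fBM with $H\neq1/2$, we prove convergence under entropy and moment assumptions alone.
- For MA-fBM with $K$ Ornstein–Uhlenbeck (OU) processes, we prove that $J\le K$ is the exact threshold for convergence.
- We prove a speed limit for every adapted Markov lift. For fBM it gives a lower bound of $(J!)^2/\mathrm{poly}(J)$ iterations, which we match for Gaussian snapshots up to a factor $e^{O(J)}$.
- We give a latent-variable iteration that preserves all marginals and avoids both obstructions.

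## 2 Background

**Fractional reference processes.** Let $\mathbb S$ be the law of $(X_0,B)$, where $X_0\sim\Pi_0$ and $B$ is an independent Brownian motion in $\mathbb R^d$. Write $(\mathcal F_t)$ for their filtration. The reference process is
$$X_t=X_0+\int_0^t\kappa(t-s)\,\mathrm dB_s,\qquad t\in[0,1].$$
As in [1], we fix $\varepsilon>0$ and consider the kernels
$$\kappa(u)=\frac{\sqrt\varepsilon\,u^{\beta}}{\Gamma(1+\beta)}\quad\text{(Type II fBM)},\qquad\qquad \kappa(u)=\sqrt\varepsilon\sum_{k=1}^K\omega_ke^{-\gamma_ku}\quad\text{(MA-fBM [7, 8])}.$$
Here $\beta=H-\frac12$ with $H\in(0,1)$, the rates $\gamma_k>0$ are distinct, and the weights $\omega_k$ are nonzero.

**The Schrödinger bridge through several snapshots.** Fix times $0=t_0<\dots<t_J=1$ and laws $\Pi_0,\dots,\Pi_J$ on $\mathbb R^d$. We call these marginals *admissible* if they have finite second moments and $\Pi_1,\dots,\Pi_J$ have densities of finite differential entropy. We assume this throughout. Write $\mathcal C$ for the set of their couplings and $\Pi^\otimes$ for the independent one.

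Put $\mathbf X=(X_{t_0},\dots,X_{t_J})$ and
$$k_j(s)=\kappa(t_j-s)\mathbf 1_{s<t_j},\qquad G(t)=\Big(\int_0^tk_jk_l\,\mathrm ds\Big)_{1\le j,l\le J},\qquad (Lx)_j=x_j-x_0 .$$
Scalar matrices act blockwise on vectors with entries in $\mathbb R^d$, and $\|\cdot\|$ is the operator norm. The $k_j$ have strictly nested supports, so $G(1)$ is invertible. The law of $\mathbf X$ under $\mathbb S$ is
$$q(\mathrm dx)\propto e^{-c(x)}\,\Pi_0(\mathrm dx_0)\,\mathrm dx_1\cdots \mathrm dx_J,\qquad c(x)=\tfrac12x^TQx,\qquad Q=L^TG(1)^{-1}L .$$
On $\mathcal C$, the divergence $D_{\rm KL}(\pi|q)$ differs by a finite constant from
$$\mathcal E(\pi)=D_{\rm KL}(\pi|\Pi^\otimes)+\int c\,\mathrm d\pi .$$
By compactness, lower semicontinuity and strict convexity, $\mathcal E$ has a unique minimizer $\pi^\star\in\mathcal C$. The Schrödinger bridge is $\pi^\star\mathbb S_{|\mathbf X}$, where $\pi\mathbb S_{|\mathbf X}=\int\mathbb S(\cdot\,|\,\mathbf X=x)\,\pi(\mathrm dx)$.

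**When memory matters.** For $J=1$ the cost is $|x_1-x_0|^2/(2G_{11}(1))$, as for a Brownian reference. For $J=2$ the coefficient of $x_0\cdot x_2$ is
$$Q_{02}=\frac1{\det G(1)}\int_0^{t_1}k_1(k_2-k_1)\,\mathrm ds .$$
For fBM this has the sign of $H-\frac12$. A time-changed Brownian reference produces no such interaction.

## 3 Markovian fitting with a fractional reference

### 3.1 The forecast state

**Definition 1 (Forecast state).** The forecast of the $j$-th snapshot is
$$\mu^j_t=\mathbb E_{\mathbb S}[X_{t_j}|\mathcal F_t]=X_0+\int_0^tk_j\,\mathrm dB .$$
For $t\in(t_i,t_{i+1}]$, the *forecast state* is $O_t=\mu_t^{>i}=(\mu^{i+1}_t,\dots,\mu^J_t)$.

This state is Markov and finite-dimensional, even for exact fBM. It is also minimal in the following sense. Call $Z$ an *adapted Markov lift* if it is an $(\mathcal F_t)$-Markov process under $\mathbb S$ and each $X_{t_j}$ is a function of $Z_{t_j}$. For such a lift $\mu^j_t=\mathbb E_{\mathbb S}[X_{t_j}|Z_t]$ when $t\le t_j$, so $O_t$ is a function of $Z_t$.

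### 3.2 The iteration

Let $\mathbb P=\pi\mathbb S_{|\mathbf X}$ with $\pi\in\mathcal C$ and $\mathcal E(\pi)<\infty$. For $t\in(t_i,t_{i+1})$, the $\mathbb S$-law of $\mathbf X_{>i}$ given $\mathcal F_t$ is $\mathcal N(O_t,V(t))$, where $V(t)=\int_t^1k_{>i}k_{>i}^T\,\mathrm ds$ is invertible. By Doob's $h$-transform, regressing the drift of $B$ on the state gives
$$\bar u(t,O_t)=k_{>i}(t)^TV(t)^{-1}\big(\mathbb E_{\mathbb P}[\mathbf X_{>i}|O_t]-O_t\big).\tag{1}$$

**Proposition 2 (Markovian projection).** *There is a law $\bar{\mathbb P}\ll\mathbb S$ under which $B_t-\int_0^t\bar u(s,O_s)\,\mathrm ds$ is a Brownian motion and the following hold.*

1. *The laws of $X_0$ and of each $O_t$ are the same as under $\mathbb P$.*
2. $D_{\rm KL}(\mathbb P|\mathbb S)=D_{\rm KL}(\mathbb P|\bar{\mathbb P})+D_{\rm KL}(\bar{\mathbb P}|\mathbb S)$.
3. *For $t\in[t_i,t_{i+1})$, the past $\mathcal F_t$ and the increments of $B$ after $t$ are independent given $\mu_t^{>i}$.*

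The proof is in Appendix A.1.

**Definition 3 ($\alpha$-IMF).** Fix $\alpha\in(0,1]$ and $\pi^0\in\mathcal C$ with $D_0:=D_{\rm KL}(\pi^0|q)<\infty$. Let $\bar{\mathbb P}^n$ be the Markovian projection of $\mathbb P^n=\pi^n\mathbb S_{|\mathbf X}$, and let $\bar\pi^n$ be the law of $\mathbf X$ under $\bar{\mathbb P}^n$. Set
$$\pi^{n+1}=(1-\alpha)\pi^n+\alpha\bar\pi^n .$$
More generally, a *forecast-preserving scheme* uses the same recursion with any $\bar{\mathbb P}^n$ that satisfies property 1 and $D_{\rm KL}(\bar{\mathbb P}^n|\mathbb S)\le D_{\rm KL}(\mathbb P^n|\mathbb S)$.

For $J=1$, $\alpha$-IMF is the population version of the unpaired algorithm of [1], with its unregularized loss.

The general notion covers the Markovian projection onto any adapted Markov lift $Z$, whenever that projection exists. Such a projection preserves the law of $Z_t$, hence that of $O_t$. It also lowers the energy of the drift, by Jensen's inequality.

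## 4 The cost of memory

**Convergence.** We begin with the positive result. It is proved in Appendices A.2 and A.3.

**Theorem 4.** *Let the reference be fBM with $H\ne\frac12$, or MA-fBM with $J\le K$. For all admissible marginals, $\alpha$-IMF satisfies $W_2(\pi^n,\pi^\star)\to0$.*

The choice of state matters already for $J=1$. The augmented state $Z=(X,Y^1,\dots,Y^K)$ of [1] contains the OU processes, and so determines $X_0=X_t-\sqrt\varepsilon\sum_k\omega_kY^k_t$. The density of every finite-entropy mixture $\pi\mathbb S_{|\mathbf X}$ is then a function of $Z_1$, so $Z$ is Markov under all of them. The Markov property of $Z$ therefore cannot single out $\pi^\star$. The algorithm in [1] avoids this problem because its network reads only the forecast $\mu^1_t$.

**A speed limit.** For $1\le i\le J$, define
$$v_i=\min\Big\{\int_0^{t_i}\Big(\sum_{j\ge i}a_jk_j\Big)^2\mathrm ds\;:\;\sum_{j\ge i}a_j=1\Big\}.$$
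This is the error variance of the best linear unbiased estimate of $X_0$ from $O_{t_i}$. Write $\pi_{0,i}$ for the law of $(x_0,x_i)$ under $\pi$.

**Theorem 5 (Speed limit).** *For all admissible marginals, every forecast-preserving scheme satisfies*
$$W_1(\pi^n_{0,i},\pi^0_{0,i})\le\sqrt{v_i}\,\Big(2\sqrt d+\big(2+\sqrt{\alpha n}\big)\sqrt{2D_0}\Big).$$

**Proposition 6 (The forecasts reveal the starting point).**

1. *For MA-fBM, $v_i=0$ whenever $i\le J-K$.*
2. *For fBM with $H\neq\frac12$ and $i<J$,*
$$v_i\le\frac{\varepsilon}{\Gamma(H+\frac12)^2}\cdot\frac{t_i^{\,2(J-i)-1}}{(2(J-i)-1)\prod_{j>i}(t_j-t_i)^2}.$$
*In particular, $v_1\le3\varepsilon/((J-1)!)^2$ if $t_j=j/J$ and $J\ge2$.*

Both results are proved in Appendix A.4.

For illustration, take fBM with $H\neq\frac12$ on the uniform grid, with $J=20$, $\varepsilon=1$ and $d,D_0\le10^6$. After $10^{20}$ iterations, the coupling of the first two snapshots has moved by less than $10^{-3}$. The effect is not confined to the first interval, since the bound on $v_i$ is exponentially small in $J$ for all $i\le J/4$.

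**Corollary 7 (Exact threshold).** *For MA-fBM, $\alpha$-IMF started from $\Pi^\otimes$ converges to $\pi^\star$ for all admissible marginals if and only if $J\le K$. For $J>K$, no forecast-preserving scheme changes $\pi^0_{0,i}$ for any $i\le J-K$.*

*Proof.* By Theorems 4 and 5 and Proposition 6, we only need marginals for which $\pi^\star_{0,1}$ is not a product. Take $\Pi_0=\mathcal N(0,I)$ and let the other $\Pi_j$ be the marginals of $q$. Then $\pi^\star=q$, and $\mathrm{Cov}_q(x_0,x_1)=I$. ∎

For the choice $K=5$ made in [1], the obstruction is present from seven snapshots on.

**The sharp iteration count.** From now on, $C$ denotes a constant that depends only on $H,\varepsilon,d$ and the number $\chi$ below. It may change from line to line.

**Assumption G.** Each $\Pi_j$ is Gaussian with covariance between $\chi^{-1}I$ and $\chi I$. Moreover, $\pi^0=\Pi^\otimes$ and $\alpha=1$.

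**Theorem 8 (Factorial barrier).** *Consider fBM with $H\ne\frac12$ and $t_j=j/J$, under Assumption G.*

1. *IMF satisfies*
$$D_{\rm KL}(\pi^n|\pi^\star)\le CJ^5\exp\Big(-\frac{n}{C^J(J!)^2}\Big).$$
2. *Let $\Pi_0=\mathcal N(0,I)$ and let the other $\Pi_j$ be the marginals of the reference. For $J\ge C$, every forecast-preserving scheme satisfies*
$$W_2(\pi^n,\pi^\star)\ge\tfrac12\qquad\text{for all }n\le\frac{(J!)^2}{CJ^7}.$$

See Appendix A.5 for the proof. Talagrand's inequality [9] gives $W_2^2(\pi^n,\pi^\star)\le2(J+1)\chi\,D_{\rm KL}(\pi^n|\pi^\star)$. For the marginals of part 2, reaching any fixed accuracy below $\frac12$ therefore takes $(J!)^2e^{O(J)}$ iterations. This happens even though the data are snapshots of the reference itself.

For $H=\frac12$, all forecasts equal $X_t$. The iteration then splits into $J$ ordinary two-marginal IMF runs. Proposition 10(b) below applies to each of them with $\lambda_\pm\le CJ$, so the iteration count is polynomial in $J$.

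## 5 Fitting with a latent variable

The barrier comes from the requirement that the state be a function of the past. We now drop that requirement. Put $\lambda=1+\|Q\|$ and define *latent fitting* by two steps.

1. Draw $x\sim\pi^n$, and then $\theta\sim\mathcal N(x,(\lambda I-Q)^{-1})$.
2. Independently for each $j$, redraw $x_j$ from its conditional law given $\theta$. Let $\pi^{n+1}$ be the law of the result.

Every iterate lies in $\mathcal C$. The second step needs only conditional samplers on $\mathbb R^d$.

**Theorem 9.** *For fBM or MA-fBM, any $J$ and all admissible marginals, latent fitting with $D_0<\infty$ satisfies $W_2(\pi^n,\pi^\star)\to0$. For fBM with $t_j=j/J$, under Assumption G,*
$$D_{\rm KL}(\pi^n|\pi^\star)\le CJ^5\exp\Big(-\frac n{CJ^{18}}\Big).$$

The proof is in Appendix A.6. We have not optimized the exponents. Filling in $\pi^n$ with the reference bridges $\mathbb S_{|\mathbf X}$ gives a path measure with the same divergence from the Schrödinger bridge.

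## 6 Conclusion

Fractional memory changes the structure of the optimal coupling only when at least three snapshots are prescribed. The state needed to forecast many snapshots also remembers the starting point. For MA-fBM this stops Markovian fitting from converging when $J>K$, and for fBM it causes a factorial slowdown. A latent variable that is not adapted avoids both effects.

**Limitations.** All results concern exact projections. A network that cannot resolve the linear combinations in Proposition 6 performs a different iteration, which neither our convergence theorem nor our lower bound covers. Convergence and the speed limit hold for all admissible marginals, but our upper bounds on iteration counts are for Gaussian marginals only. We report no experiments.

## A Mathematical framework and proofs

### A.1 The Markovian projection

We use two known results.

- **Girsanov's theorem under finite entropy [10].** Suppose $D_{\rm KL}(\mathbb P|\mathbb S)<\infty$ and $X_0\sim\Pi_0$ under $\mathbb P$. Then $B$ has an adapted drift $u$ under $\mathbb P$, and $D_{\rm KL}(\mathbb P|\mathbb S)=\frac12\mathbb E_{\mathbb P}\int|u|^2$. Moreover, $\log\frac{\mathrm d\mathbb P}{\mathrm d\mathbb S}=\int u\cdot\mathrm dB-\frac12\int|u|^2$ holds $\mathbb P$-a.s.
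- **Mimicking [11, Corollary 3.7].** Let an Itô process have drift $b$ and diffusion matrix $a$, possibly degenerate, with $\mathbb E\int(|b|+\|a\|)<\infty$. Replace $b$ and $a$ by their conditional expectations given the current value. The resulting SDE has a weak solution with the same one-time marginals.

*Proof of Proposition 2.* On $[t_i,t_{i+1}]$, the process $\mu^{>i}$ has drift $k_{>i}u$ under $\mathbb P$ and a deterministic diffusion matrix. The integrability condition holds because $\kappa\in L^2(0,1)$. Since $\bar u(t,O_t)=\mathbb E_{\mathbb P}[u_t|O_t]$, mimicking gives a process with drift $k_{>i}\bar u$ and the same marginals.

The initial law on each interval is a marginal of the terminal law on the preceding one. We can therefore concatenate these solutions by conditioning on their initial values.

Since $k_J\ne0$ almost everywhere, we may define $B=\int k_J^{-1}\,\mathrm d\mu^J$. By Lévy's characterization, $B-\int\bar u\,\mathrm dt$ is a Brownian motion. Each $\mu^j-\int k_j\,\mathrm dB$ has zero drift and zero quadratic variation, so it equals $X_0$. Let $\bar{\mathbb P}$ be the law of $(X_0,B)$. It satisfies property 1.

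Property 1 gives $\mathbb E_{\bar{\mathbb P}}\int|\bar u|^2=\mathbb E_{\mathbb P}\int|\bar u|^2<\infty$. Apply Girsanov's theorem up to the time at which $\int_0^t|\bar u|^2$ reaches $r$, and let $r\to\infty$. This yields
$$\frac{\mathrm d\bar{\mathbb P}}{\mathrm d\mathbb S}=\mathbf 1_{\{\int_0^1|\bar u|^2<\infty\}}\exp\Big(\int_0^1\bar u\cdot\mathrm dB-\frac12\int_0^1|\bar u|^2\,\mathrm dt\Big).$$
Hence $D_{\rm KL}(\bar{\mathbb P}|\mathbb S)=\frac12\mathbb E_{\mathbb P}\int|\bar u|^2$. Since $\mathbb E_{\mathbb P}[u\cdot\bar u]=\mathbb E_{\mathbb P}|\bar u|^2$, we also get $D_{\rm KL}(\mathbb P|\bar{\mathbb P})=\frac12\mathbb E_{\mathbb P}\int(|u|^2-|\bar u|^2)$. This proves property 2.

Split the density at time $t$. One factor is $\mathcal F_t$-measurable. The other depends only on $\mu_t^{>i}$ and the later increments of $B$. Under $\mathbb S$ these increments are independent of $\mathcal F_t$, so property 3 follows. ∎

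For any forecast-preserving scheme, put
$$A_n=D_{\rm KL}(\mathbb P^n|\mathbb S)-D_{\rm KL}(\bar{\mathbb P}^n|\mathbb S)\ge0,\qquad R_n=D_{\rm KL}(\bar{\mathbb P}^n|\bar\pi^n\mathbb S_{|\mathbf X}).$$
The chain rule gives $D_{\rm KL}(\pi^n|q)=A_n+R_n+D_{\rm KL}(\bar\pi^n|q)$. Also $\bar\pi^n\in\mathcal C$, because $X_{t_j}$ is a coordinate of $O_{t_j}$. By convexity,
$$D_{\rm KL}(\pi^{n+1}|q)\le D_{\rm KL}(\pi^n|q)-\alpha(A_n+R_n).\tag{2}$$

### A.2 A convergence criterion

Let $0\le i<J$. A *separator* for the cut $i$ is a kernel $p(\theta|x)=\mathcal N(\theta;Ux,\Xi)$, with $\Xi$ positive definite, such that
$$Q+U^T\Xi^{-1}U=\mathrm{diag}(\Phi_i^-,\Phi_i^+)$$
with respect to the splitting $x=(x_{\le i},x_{>i})$. Let $I_i(\pi)$ be the conditional mutual information of $x_{\le i}$ and $x_{>i}$ given $\theta$, under the law $\pi(\mathrm dx)p(\theta|x)\,\mathrm d\theta$.

**Proposition 10.** *Fix a separator for every cut. Let $\pi^n\in\mathcal C$ satisfy $\mathcal E(\pi^0)<\infty$ and*
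$$\mathcal E(\pi^{n+1})\le\mathcal E(\pi^n)-\alpha\max_iI_i(\pi^n).\tag{3}$$

*(a) Then $W_2(\pi^n,\pi^\star)\to0$.*

*(b) Suppose also that Assumption G holds and that all $\pi^n$ are Gaussian. Let $\lambda=1+\|Q\|$ and $\lambda_\pm\ge\max(\lambda,\max_i\|\Phi_i^\pm\|)$. Then*
$$D_{\rm KL}(\pi^n|\pi^\star)\le CJ\lambda\exp\Big(-\frac n{CJ^6\lambda\lambda_-\lambda_+}\Big),$$
*where $C$ depends only on $d$ and $\chi$.*

*Proof of (a).* By (3), $I_i(\pi^n)\to0$ for every $i$. Let $\pi\in\mathcal C$ be the weak limit of a subsequence. Lower semicontinuity gives $\mathcal E(\pi)<\infty$.

*Step 1: the limit factorizes.* Fix a cut. Let $p^n(\theta)$ be the marginal density of $\theta$, and let $\pi^n_\theta$ be the conditional law of $x$. The function $p(\theta|\cdot)$ is positive, bounded and continuous. Along the subsequence, therefore, $p^n(\theta)$ has a positive limit and $\pi^n_\theta\to\pi_\theta$ weakly, for every $\theta$.

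Let $f(x_{\le i})$ and $g(x_{>i})$ be continuous and bounded by one. Pinsker's inequality gives
$$\int\mathrm{Cov}_{\pi^n_\theta}(f,g)^2\,p^n(\theta)\,\mathrm d\theta\le2I_i(\pi^n).$$
By Fatou's lemma, $\mathrm{Cov}_{\pi_\theta}(f,g)=0$ for almost every $\theta$, and by continuity for every $\theta$. Taking $\theta=0$ shows that
$$\exp\big(c(x)-\tfrac12x_{\le i}^T\Phi_i^-x_{\le i}-\tfrac12x_{>i}^T\Phi_i^+x_{>i}\big)\,\pi(\mathrm dx)$$
is a product measure across the cut.

The finite measure $e^{c(x)-\|Q\||x|^2}\pi(\mathrm dx)$ is thus a product across every cut, and hence a product over all $j$. Its $j$-th marginal is equivalent to $\Pi_j$. It follows that
$$\pi(\mathrm dx)=\exp\Big(\sum_jf_j(x_j)-c(x)\Big)\,\Pi^\otimes(\mathrm dx)\tag{4}$$
for real-valued measurable functions $f_j$.

*Step 2: the limit is optimal.* Insert $c(x)\le\frac12\|Q\||x|^2$ into the $j$-th marginal constraint. This gives $f_j(x_j)\le\text{const}+\frac12\|Q\||x_j|^2$ almost everywhere, so the positive part of $f_j$ is $\Pi_j$-integrable. Since $\int\sum_jf_j\,\mathrm d\pi=\mathcal E(\pi)$ is finite, every $f_j$ is integrable. For every $\pi'\in\mathcal C$ we then have
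$$\mathcal E(\pi')=D_{\rm KL}(\pi'|\pi)+\sum_j\int f_j\,\mathrm d\Pi_j=D_{\rm KL}(\pi'|\pi)+\mathcal E(\pi).\tag{5}$$
Hence $\pi=\pi^\star$, and the whole sequence converges weakly. The second moment is constant on $\mathcal C$, so it converges in $W_2$.

*Proof of (b).* As a limit of Gaussians, $\pi^\star$ is Gaussian. Let $\Sigma,\Sigma^\star$ be the covariances of $\pi^n,\pi^\star$. They are invertible because the entropies are finite, and their norms are at most $\sigma=(J+1)\chi$. Write $\Lambda,\Lambda^\star$ for their inverses. By (4), $\Lambda^\star-Q$ is block diagonal with $d\times d$ blocks.

Let $\Delta$ be the off-block-diagonal part of $\Lambda-Q$. Put $b=\|\Delta\|_F$ and $e_n=D_{\rm KL}(\pi^n|\pi^\star)$.

*Step 1: $b$ controls the error.* The matrix $S=\Sigma^\star-\Sigma$ has zero diagonal blocks, and the two means agree. The symmetrized divergence therefore equals
$$\tfrac12\operatorname{tr}\big((\Lambda-\Lambda^\star)S\big)=\tfrac12\operatorname{tr}(\Delta S)\le\tfrac12b\|S\|_F .$$
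It also equals $\frac12\operatorname{tr}(\Lambda S\Lambda^\star S)\ge\|S\|_F^2/(2\sigma^2)$. Hence $\|S\|_F\le\sigma^2b$ and $e_n\le\sigma^2b^2/2$.

*Step 2: $b$ controls the precision.* The off-block-diagonal part of $\Lambda$ satisfies $\|\Lambda_{\rm off}\|\le b+2\|Q\|$. From $\Lambda\Sigma=I$ we get $\Lambda_{jj}=(I-(\Lambda_{\rm off}\Sigma)_{jj})\Sigma_{jj}^{-1}$. Therefore $\|\Lambda\|\le CJ\lambda(1+b)$.

*Step 3: the dissipation controls $b$.* Given the separator of cut $i$, the precision of $x$ is $\Lambda-Q+\mathrm{diag}(\Phi_i^-,\Phi_i^+)$. Its diagonal blocks $M_\pm$ are positive definite, with $\|M_\pm\|\le CJ\lambda_\pm(1+b)$. Its cross block is the corresponding block $\Delta^{(i)}$ of $\Delta$. With $T=M_-^{-1/2}\Delta^{(i)}M_+^{-1/2}$,
$$I_i(\pi^n)=-\tfrac12\log\det(I-TT^T)\ge\tfrac12\|T\|_F^2\ge\frac{\|\Delta^{(i)}\|_F^2}{CJ^2\lambda_-\lambda_+(1+b)^2}.$$
Every pair of snapshots is split by some cut, so $\sum_i\|\Delta^{(i)}\|_F^2\ge b^2/2$. Together with Step 1,
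$$\max_iI_i(\pi^n)\ge\frac{\min(1,b^2)}{CJ^3\lambda_-\lambda_+}\ge\frac{\min(1,e_n)}{CJ^5\lambda_-\lambda_+}.$$

*Step 4: iteration.* By (5), $e_n=\mathcal E(\pi^n)-\mathcal E(\pi^\star)$, which decreases in $n$. The means contribute equally to $\int c\,\mathrm d\pi^0$ and $\int c\,\mathrm d\pi^\star$, so
$$e_0\le\tfrac12\operatorname{tr}\big(Q\,\mathrm{Cov}(\Pi^\otimes)\big)\le CJ\lambda .$$
Now insert $\min(1,e_n)\ge e_n/(1+e_0)$ into Step 3 and iterate (3). ∎

### A.3 Proof of Theorem 4

Fix $t\in(t_i,t_{i+1})$. We first show that $G(t)$ is invertible. Suppose $\sum_ja_jk_j=0$ on $(0,t)$. On $(t_i,t)$ only the indices $j>i$ contribute.

- For fBM, suppose that $l$ is the smallest index above $i$ with $a_l\ne0$. By analyticity, $\sum_{j\ge l}a_j(t_j-s)^\beta$ vanishes for all $s<t_l$. Since $\beta\neq0$, its derivative blows up as $s\uparrow t_l$, which is a contradiction.
- For MA-fBM, the functions $e^{\gamma_ks}$ are linearly independent. Hence $\gamma\mapsto\sum_{j>i}a_je^{-\gamma t_j}$ vanishes at $\gamma_1,\dots,\gamma_K$. A nonzero real exponential sum with at most $K$ terms has at most $K-1$ real zeros.

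In both cases $a_j=0$ for $j>i$. The nested supports then give $a_j=0$ for $j\le i$.

Under $\mathbb S$ and given $X_0=x_0$, the remaining snapshots and $O_t=\theta$ have a joint density proportional to
$$\exp\Big(-\tfrac12y^TL^TG(t)^{-1}Ly-\tfrac12(x_{>i}-\theta)^TV(t)^{-1}(x_{>i}-\theta)\Big),\qquad y=(x_{\le i},\theta).$$
The exponent has no term coupling $x_{\le i}$ with $x_{>i}$. The law of $O_t$ given $\mathbf X$ is therefore a separator. Since $\|L\|^2=J+1$,
$$\|\Phi_i^-\|\le(J+1)\|G(t)^{-1}\|,\qquad\Phi_i^+=V(t)^{-1}.\tag{6}$$

By Proposition 2, $A_n=D_{\rm KL}(\mathbb P^n|\bar{\mathbb P}^n)$. Under $\bar{\mathbb P}^n$, the vectors $\mathbf X_{\le i}$ and $\mathbf X_{>i}$ are independent given $O_t$. Data processing thus gives $A_n\ge I_i(\pi^n)$. Hence (2) implies (3), and Proposition 10(a) applies. ∎

### A.4 The speed limit

We use Talagrand's inequality [9]: if $\gamma$ is Gaussian with covariance at most $vI$ and $D_{\rm KL}(\nu|\gamma)<\infty$, then $W_2^2(\nu,\gamma)\le2vD_{\rm KL}(\nu|\gamma)$.

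*Proof of Theorem 5.* Let $a$ attain $v_i$, and put $\rho=\int_0^{t_i}\sum_{j\ge i}a_jk_j\,\mathrm dB$. For $\mathbb P\ll\mathbb S$, let $\nu(\mathbb P)$ be the law of
$$(X_0+\rho,\;X_{t_i})=\Big(\sum_{j\ge i}a_j\mu^j_{t_i},\;\mu^i_{t_i}\Big).$$
This pair is a function of $O_{t_i}$, so $\nu(\bar{\mathbb P}^n)=\nu(\mathbb P^n)$.

Under $\mathbb S(\cdot|\mathbf X=x)$, the vector $\rho$ is Gaussian with covariance at most $v_iI$. The laws $\bar{\mathbb P}^n$ and $\bar\pi^n\mathbb S_{|\mathbf X}$ give $\mathbf X$ the same distribution. Apply Talagrand's inequality conditionally on $\mathbf X$ and integrate. This gives
$$W_1\big(\nu(\bar{\mathbb P}^n),\nu(\bar\pi^n\mathbb S_{|\mathbf X})\big)\le\sqrt{2v_iR_n}.$$
Consequently $W_1(\nu(\mathbb P^{n+1}),\nu(\mathbb P^n))\le\alpha\sqrt{2v_iR_n}$. By (2), $\alpha\sum_nR_n\le D_0$. The triangle and Cauchy–Schwarz inequalities yield
$$W_1\big(\nu(\mathbb P^n),\nu(\mathbb P^0)\big)\le\sqrt{2v_i\,\alpha n\,D_0}.$$

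It remains to remove $\rho$. Under $\mathbb S$ it has law $\mathcal N(0,v_iI)$, and $D_{\rm KL}(\mathbb P^n|\mathbb S)\le D_0$. A second use of Talagrand's inequality gives
$$W_1\big(\nu(\mathbb P^n),\pi^n_{0,i}\big)\le\mathbb E_{\mathbb P^n}|\rho|\le\sqrt{v_i}\,\big(\sqrt d+\sqrt{2D_0}\big).$$
Apply this at steps $0$ and $n$, and add the three bounds. ∎

*Proof of Proposition 6.* For part 1, consider the matrix $(e^{-\gamma t_j})$ with $\gamma\in\{0,\gamma_1,\dots,\gamma_K\}$ and $i\le j\le i+K$. It is invertible, by the bound on zeros used in Appendix A.3. Choose $a$ with $\sum_ja_j=1$ and $\sum_ja_je^{-\gamma_kt_j}=0$ for all $k$. Then $\sum_ja_jk_j=0$ on $(0,t_i)$.

For part 2, put $r=J-i-1$ and $z_j=1/t_j\ge1$ for $j>i$. Let $[f]=\sum_{j>i}w_jf(z_j)$ be the divided difference of order $r$ at these nodes. The Hermite–Genocchi formula states that
$$[f]=\mathbb E f^{(r)}(\zeta)/r!,$$
where $\zeta$ is a convex combination of the nodes with weights uniform on the simplex. Apply it to $f(z)=1/z$, first at the nodes $z_j$ and then at the nodes $1-sz_j$. For $0<s<t_i$ this gives
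$$\mathbb E\zeta^{-r-1}=\prod_{j>i}z_j^{-1},\qquad\mathbb E(1-s\zeta)^{-r-1}=\prod_{j>i}(1-sz_j)^{-1}.$$

Since $0<|\beta|<\frac12$, the number $[z^\beta]=\binom\beta r\mathbb E\zeta^{\beta-r}$ is nonzero. Set $a_i=0$ and $a_j=w_jz_j^\beta/[z^\beta]$ for $j>i$. These coefficients sum to one, and
$$\sum_{j>i}a_j(t_j-s)^\beta=\frac{[(1-sz)^\beta]}{[z^\beta]}=(-s)^r\,\frac{\mathbb E(1-s\zeta)^{\beta-r}}{\mathbb E\zeta^{\beta-r}}.$$
We have $0<1-s\zeta\le1\le\zeta$. Replacing $\beta$ by $-1$ therefore increases the numerator and decreases the denominator, so
$$\Big|\sum_{j>i}a_j(t_j-s)^\beta\Big|\le\frac{s^r}{\prod_{j>i}(t_j-s)}\le\frac{s^r}{\prod_{j>i}(t_j-t_i)}.$$
Squaring and integrating over $(0,t_i)$ gives the first bound. The second uses $J/(2J-3)\le2$ and $\Gamma(H+\frac12)>0.88$. ∎

### A.5 Proof of Theorem 8

The upper bound needs a converse to Proposition 6.

**Lemma 11.** *Consider fBM with $t_j=j/J$, and put $\tau_i=(i+\frac12)/J$ for $0\le i<J$. Then $\|Q\|\le CJ^4$ and $\|V(\tau_i)^{-1}\|\le CJ^3$. If $H\ne\frac12$, then also $\|G(\tau_i)^{-1}\|\le C^J(J!)^2$.*

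*Proof.* *Step 1: dual functions.* Put $\delta=1/(2J)$ and
$$\phi_l(s)=\frac{(s-t_l+\delta)_+^{-\beta}-2(s-t_l)_+^{-\beta}+(s-t_l-\delta)_+^{-\beta}}{\sqrt\varepsilon\,\delta\,\Gamma(1-\beta)},$$
where $u_+^{-\beta}=u^{-\beta}\mathbf 1_{u>0}$. By the Beta integral, $t\mapsto\int_0^t\kappa(t-s)\phi_l(s)\,\mathrm ds$ is the hat function of height one and half-width $\delta$ centred at $t_l$. Hence $\int_0^1k_j\phi_l=\mathbf 1_{j=l}$.

Moreover, $\phi_l$ vanishes before $t_l-\delta$ and $\|\phi_l\|_{L^2(0,1)}\le CJ$. Therefore
$$|a_l|\le CJ\,\Big\|\sum_ja_jk_j\Big\|_{L^2(t_l-\delta,1)}.\tag{7}$$
Summing squares bounds $\|G(1)^{-1}\|$ and $\|V(\tau_i)^{-1}\|$ by $CJ^3$. The bound on $Q$ follows.

*Step 2: reduction to moments.* Now let $\beta\neq0$ and $\eta=\|\sum_ja_jk_j\|_{L^2(0,\tau_i)}$. We must show that $\max_j|a_j|\le C^JJ!\,\eta$. Put $N=J-i$, $b_l=l^\beta a_{i+l}$ and
$$f(s)=\sum_{l=1}^Nb_l(1-s/l)^\beta=\sum_{k\ge0}\binom\beta k(-s)^km_k,\qquad m_k=\sum_{l=1}^Nb_l\,l^{-k}.$$
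Rescaling the interval $(t_i,\tau_i)$ gives $\|f\|_{L^2(0,1/2)}\le CJ\eta$.

Let $m=\max_{k<N}|m_k|$. Expanding the Lagrange polynomials of the nodes $1/l$ in monomials gives
$$|b_l|\le m\prod_{j\le N,\,j\ne l}\frac{1+1/j}{|1/l-1/j|}=m\,l^N\binom{N+1}{l+1}\le2^{N+1}N^Nm.\tag{8}$$

*Step 3: the first $N$ moments control the others.* The function
$$P(w)=\prod_{l\le N}(1-w/l)\cdot\sum_{k\ge0}m_kw^k$$
is a polynomial of degree less than $N$. Its coefficients are at most $m\prod_l(1+1/l)=(N+1)m$ in modulus. On $|w|=\frac12$ we have $|P|\le2(N+1)m$ and
$$\prod_l|1-w/l|\ge\prod_l\frac l{l+1}=\frac1{N+1}.$$
Cauchy's estimate gives $|m_k|\le2^{k+1}(N+1)^2m$ for all $k$.

*Step 4: propagation of smallness.* Let $g(s)=\int_0^sf$, which is holomorphic for $|s|<1$. Since $|\binom\beta k|\le1$, Step 3 gives $|g|\le(N+1)^2m$ on $|s|\le\frac14$. On $[0,\frac18]$ we have $|g|\le\|f\|_{L^2(0,1/2)}$.

For $k\ge1$,
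$$\Big|\binom\beta k\Big|=\frac{|\beta|}k\prod_{j=1}^{k-1}\Big(1-\frac\beta j\Big)\ge\frac{|\beta|}{k^2}.$$
So some Taylor coefficient of $g$ of order at most $N$ has modulus at least $|\beta|N^{-3}m$.

Apply the two-constants theorem [12, Section 4.3] to the disc of radius $\frac14$ slit along $[0,\frac18]$. It provides an absolute $\vartheta\in(0,1)$ with
$$\max_{|s|\le1/8}|g|\le\Big(\max_{[0,1/8]}|g|\Big)^{\vartheta}\Big(\max_{|s|\le1/4}|g|\Big)^{1-\vartheta}.$$
Together with Cauchy's estimate, this yields
$$8^{-N}|\beta|N^{-3}m\le\|f\|_{L^2(0,1/2)}^\vartheta\big((N+1)^2m\big)^{1-\vartheta}.$$
Hence $m\le C^N\|f\|_{L^2(0,1/2)}$. By (8) and $N^N\le e^JJ!$, we obtain $|a_j|\le C^JJ!\,\eta$ for $j>i$.

*Step 5: the past coefficients.* The function $\sum_{j\le i}a_jk_j$ vanishes after $t_i$. Its norm in $L^2(0,1)$ is therefore at most $\eta+C\sum_{j>i}|a_j|$. Applying (7) to this function bounds the remaining coefficients by $C^JJ!\,\eta$. ∎

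*Proof of Theorem 8, part 1.* We check by induction that the iterates are Gaussian. If $\pi^n$ is Gaussian, so is $\mathbb P^n$. On $(t_i,t_{i+1})$ the covariance of $O_t$ is continuous, and it is invertible by Appendix A.3. The drift (1) is therefore affine in $O_t$, with continuous coefficients.

Under $\bar{\mathbb P}^n$, on each compact subinterval, $O$ solves a linear SDE from a Gaussian initial law. By path continuity, $(\mu^{>i}_{t_i},\mu^{>i}_{t_{i+1}})$ is Gaussian. Property 3 of Proposition 2 then shows that $(X_0,O_{t_1},\dots,O_{t_J})$ is a Gaussian Markov chain. Thus $\pi^{n+1}$ is Gaussian.

Use the separators $O_{\tau_i}$. By (6) and Lemma 11, Proposition 10(b) applies with $\lambda,\lambda_+\le CJ^4$ and $\lambda_-\le C^J(J!)^2$.

*Proof of part 2.* Here $\pi^\star=q$. Part 1 at $n=0$ gives $D_0\le CJ^5$.

Let $\xi$ be standard normal in $\mathbb R^d$, and consider the $1$-Lipschitz function $|x_1-x_0|/\sqrt2$. Under $\pi^0$ its mean is at least $\mathbb E|\xi|\ge\sqrt{2/\pi}$. Under $q$ its mean is at most $CJ^{-H}$. Hence $W_1(\pi^0_{0,1},\pi^\star_{0,1})\ge\frac34$ for $J\ge C$.

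By Theorem 5 and Proposition 6,
$$W_1(\pi^n_{0,1},\pi^0_{0,1})\le\frac{CJ^{5/2}(1+\sqrt n)}{(J-1)!}.$$
This is at most $\frac14$ in the stated range. Therefore $W_2(\pi^n,\pi^\star)\ge W_1(\pi^n_{0,1},\pi^\star_{0,1})\ge\frac12$. ∎

### A.6 Proof of Theorem 9

The kernel $p(\theta|x)=\mathcal N(\theta;x,(\lambda I-Q)^{-1})$ is a separator for every cut, with $\Phi_i^\pm=\lambda I$. Let $\mathbb T$ and $\bar{\mathbb T}$ be the laws of $(x,\theta)$ before and after redrawing. Define the probability measure
$$\mathbb U(\mathrm dx,\mathrm d\theta)=z^{-1}e^{-c(x)}p(\theta|x)\,\Pi^\otimes(\mathrm dx)\,\mathrm d\theta,$$
where $z$ is the normalizing constant.

Under $\mathbb U$, the $x_j$ are independent given $\theta$. The conditional law of $x$ under $\bar{\mathbb T}$ is the product of its conditional marginals under $\mathbb T$. The chain rule and data processing therefore give
$$\mathcal E(\pi^n)+\log z=D_{\rm KL}(\mathbb T|\mathbb U)=D_{\rm KL}(\mathbb T|\bar{\mathbb T})+D_{\rm KL}(\bar{\mathbb T}|\mathbb U)\ge\max_iI_i(\pi^n)+\mathcal E(\pi^{n+1})+\log z .$$
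This is (3) with $\alpha=1$, so Proposition 10(a) gives convergence.

Under Assumption G, both steps of latent fitting preserve Gaussianity. Proposition 10(b) applies with $\lambda_\pm=\lambda$, and Lemma 11 gives $\lambda\le CJ^4$. ∎

## B Related work

**Fractional generative models.** The reference processes and the two-marginal algorithm come from Nobis et al. [1], who build on [7, 8]. Han [6] and Knochenhauer [5] reduce score-based models with Gaussian memory to Brownian ones. Knochenhauer does so through the best linear unbiased estimate of the starting point, and remarks that FDBM has the same structure. The case $J=1$ of our iteration is likewise Brownian IMF in a different clock. Our results concern $J\ge2$, where the optimal coupling itself carries memory.

**Iterative Markovian fitting.** The iteration and the entropy identities behind (2) are due to [2, 3], and the damped version to [4]. For two marginals and Markov references, exponential rates are proved in [13], and Gaussian iterations are analysed in [3, 14]. Versions with several marginals exist for Markov references [15], for references with momentum [16] and on trees [17]. Hong et al. [18] treat Gaussian references with a finite-dimensional phase space by message passing. To our knowledge, convergence of IMF through several snapshots for fBM, the threshold $J\le K$ and the factorial iteration count are new.

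**Tools.** Using forecasts as a state is classical in stochastic realization theory [19] and was developed for fBM in [20]. The estimator in Proposition 6 is a Richardson extrapolation of Levin type [21], applied to the forecast curve. The latent variable of Section 5 is the Hubbard–Stratonovich decoupling, used for spin systems in [22]. Redrawing coordinates given a hidden variable follows discrete-time IMF [23] and resembles IMF on a star [17].
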